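# Finitary Incorrectness Separation Logic with Arrays and Pointer Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative completeness theorem of Lee and Nakazawa for Incorrectness Separation Logic (ISL) with arrays relies on infinite disjunctions and on a rule with infinitely many premises. We remove both. After adding multiplication and the iterated separating conjunction to finite symbolic heaps, we obtain a sound and relatively complete system in which every valid triple with finite assertions has a derivation of polynomial size, with entailments left to an oracle. Valid triples with infinite assertions need only finitely many rule applications. The system uses no canonical forms, and its frame rule covers erroneous termination, under a syntactic condition on block terms in the frame. We also prove that the extension is the least possible. Every finitary language with a compositional system that proves all valid symbolic-heap triples must express all of our finite assertions on exact (whole-memory) states.

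**Keywords:** Incorrectness Logic · Separation Logic · Array · Finitary Proof System · Completeness

## 1 Introduction

### 1.1 Background

Program logics can certify that a program has no bugs, or that it has one. Hoare Logic [10] serves the first purpose. Reverse Hoare Logic [7] and Incorrectness Logic [19] serve the second. An incorrectness triple $[P]\,C\,[\epsilon:Q]$ says that each state of $Q$ is the result of some run of $C$ from $P$. The exit condition $\epsilon\in\{ok,er\}$ tells whether that run ends normally or with an error.

Incorrectness Separation Logic (ISL) [20] combines these triples with the separating conjunction $*$ of Separation Logic [21]. It records deallocated cells by an assertion $x\not\mapsto$. This makes the Frame rule sound, so a triple about a few cells can be reused in a larger heap.

Validity of triples is not recursively enumerable (r.e.). One therefore asks for *relative completeness* [6]: each valid triple should be derivable when an oracle decides entailments. Lee and Nakazawa studied this property for ISL [13], and then for ISL with arrays, memory blocks and pointer arithmetic [14]. Their treatment of a loop takes an infinite disjunction over its unrollings, so even a finite specification receives an infinite proof. They name the infinitary syntax and the complexity of their nineteen heap rules as matters for future work [14, Section 6].

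### 1.2 Our Contribution: Finite Proofs for ISL with Arrays

The following C fragment fails for every $n\ge1$.

```c
int *a = malloc(n * sizeof(int));
for (i = 0; i < n; i++) a[i] = 1;
for (i = 0; a[i] != 0; i++);   // Error: reads a[n]
```

Between the loops, all $n$ cells contain $1$. An array predicate says nothing about contents, so the language of [14] needs infinitely many disjuncts to state this. Reynolds's iterated separating conjunction [21] states it as $\circledast_{a\le j<a+n}\,j\mapsto1$. We show that this connective and multiplication supply exactly the expressive power that a finitary ISL needs.

- **Small axioms and a frame rule for errors (Section 2).** Four heap axioms and one fault axiom replace the heap rules and the canonicalization of [14]. Frame applies to both exit conditions, whereas in [14] it applies only to $ok$. We also repair two rules of [14] that are unsound as printed.

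- **Finite weakest postconditions (Section 3).** A finite precondition has a finite weakest postcondition for every program, including programs with loops.

- **Relative completeness with finite derivations (Section 4).** Each program and exit condition has one *principal triple*, whose derivation is finite and computable in polynomial time. Every valid triple follows from it in three steps. This includes all valid triples of [14], even those with infinite assertions.

- **Minimality of the language (Section 5).** On exact states, our finite assertions form the least language that has a complete compositional system. Neither new construct can be dropped. For finite symbolic heaps alone, no effective finitary system is sound and relatively complete.

## 2 Incorrectness Separation Logic

We use the states and programs of [14], whose blocks come from [11]. Values are natural numbers, locations are positive integers, and $\mathtt{null}$ is $0$. We reserve infinitely many auxiliary variables that do not occur in the given program or specification.

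### 2.1 Assertions

A *store* $s$ maps variables to values. A *heap* $h$ is a finite partial map from locations to $\mathbb N\cup\{\bot\}$, where $\bot$ marks a deallocated cell. We split its domain into $\mathrm{dom}_+h$, the cells with values in $\mathbb N$, and $\mathrm{dom}_-h$, the cells with value $\bot$. We write $h\circ f$ for the union of disjoint heaps and $h\setminus I$ for $h$ without the cells in $I$.

A *block set* $B$ is a finite set of disjoint nonempty intervals $[p,q)$ of locations. If $l\in[p,q)\in B$, then $b_B(l)=p$ and $e_B(l)=q$. Both functions are $0$ outside $\bigcup B$. Two block sets *agree on* $L\subseteq\mathbb N$ if these functions coincide on $L$.

**Definition 1 (States).** A *memory* is a pair $(h,B)$ with $\mathrm{dom}_+h\subseteq\bigcup B$ and $\mathrm{dom}_-h\cap\bigcup B=\emptyset$. A *state* $(s,h,B)$ consists of a store and a memory. A memory or state is *exact* if $\mathrm{dom}_+h=\bigcup B$.

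**Definition 2 (Assertions).** Plain terms $t$, terms $u$ and *finite assertions* $P$ are given as follows, with numerals $n$ in binary.

$$
\begin{aligned}
t::={}& n\mid x\mid t+t\mid t\cdot t \qquad\qquad u::=t\mid b(t)\mid e(t)\mid u+u\\
P::={}& u\approx u\mid u\not\approx u\mid u\le u\mid u<u\mid \mathsf{emp}\mid u\mapsto u\mid \mathsf{arr}(u,u)\mid\overline{\mathsf{arr}}(u,u)\\
&\mid P*P\mid P\vee P\mid\exists x.P\mid \circledast_{t\le i<t}\,P
\end{aligned}
$$

An *assertion* is a countable disjunction of finite assertions. The operations $*$, $\vee$, $\exists$ and substitution extend to assertions by distributivity.

The symbols $b,e$ are interpreted by $b_B,e_B$, and $s(t)$ denotes the value of a plain term. Suppose that $u,u'$ have values $p,q$. Satisfaction in $(s,h,B)$ is defined as follows.

- $\mathsf{emp}$ holds if $h$ is empty. A comparison holds if it is true and $h$ is empty.
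- $u\mapsto u'$ holds if $h=\{p\mapsto q\}$.
- $\mathsf{arr}(u,u')$ holds if $p<q$ and $\mathrm{dom}\,h=\mathrm{dom}_+h=[p,q)$. The clause for $\overline{\mathsf{arr}}$ has $\mathrm{dom}_-$ in place of $\mathrm{dom}_+$.
- $P_1*P_2$ holds if $h=h_1\circ h_2$ with $(s,h_j,B)\models P_j$ for $j=1,2$. The block set is not split.
- $\circledast_{t\le i<t'}P$ holds if $h$ is a disjoint union of heaps $h_j$, for $s(t)\le j<s(t')$, with $(s[i\mapsto j],h_j,B)\models P$.
- Disjunction and $\exists$ have their usual meanings.

We abbreviate $0<0$ by $\mathsf{false}$ and $\overline{\mathsf{arr}}(t,t+1)$ by $t\not\mapsto$. Entailment over all states is written $P\models Q$, and entailment over exact states is written $P\models^+Q$. Equivalence over all states is written $P\equiv Q$.

A *symbolic heap* is a $*$-conjunction of atoms without multiplication. The assertions of [14] are the countable disjunctions of existentially quantified symbolic heaps. We write $\mathsf{SH}$ for the class of finite such disjunctions.

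An assertion is *pure* if it contains none of $\mapsto$, $\mathsf{arr}$, $\overline{\mathsf{arr}}$. It is *arithmetic* if it also contains neither $b$ nor $e$. In a pure assertion, $*$ acts as conjunction and $\circledast$ as bounded universal quantification.

### 2.2 Program Language

**Definition 3 (Programs).**

$$
\begin{aligned}
C::={}&\mathtt{skip}\mid x:=t\mid x:=\mathtt*\mid\mathtt{assume}(\pi)\mid\mathtt{error}()\\
&\mid x:=\mathtt{alloc}(t)\mid\mathtt{free}(t)\mid x:=[t]\mid[t]:=t'\\
&\mid C;C\mid C+C\mid C^\star\mid\mathtt{local}\ x\ \mathtt{in}\ C
\end{aligned}
$$

Here $\pi$ is a $*$-conjunction of comparisons, and programs contain no multiplication. The commands in the first two lines are *atomic*.

Let $\mathsf{var}(C)$ be the set of all variables in $C$. Let $\mathsf{mod}(C)$ be the set of variables assigned outside the scope of their own $\mathtt{local}$ declaration. The *fault condition* $E_C$ of an atomic command is

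$$
E_{\mathtt{error}()}=\mathsf{emp},\qquad E_{x:=[t]}=E_{[t]:=t'}=(b(t)\approx0),\qquad E_{\mathtt{free}(t)}=(b(t)\approx0\vee b(t)\not\approx t),
$$

and it is $\mathsf{false}$ for the other atomic commands.

**Definition 4 (Semantics).** We define relations $\to_{C,\epsilon}$ on states. For atomic $C$, the $er$ relation is the identity on the states with $(s,\emptyset,B)\models E_C$. The atomic $ok$ steps are as follows.

- $\mathtt{skip}$ changes nothing, and $\mathtt{error}()$ has no $ok$ step.
- $x:=t$ sets $x$ to $s(t)$, and $x:=\mathtt*$ sets $x$ to any value.
- $\mathtt{assume}(\pi)$ requires $(s,\emptyset,B)\models\pi$ and changes nothing.
- $x:=\mathtt{alloc}(t)$ chooses a nonempty interval $I=[p,p+s(t))$ of locations disjoint from $\bigcup B$. It adds $I$ to $B$, gives the cells of $I$ arbitrary values in $\mathbb N$, and sets $x$ to $p$.
- $\mathtt{free}(t)$ requires a block $I=[s(t),q)\in B$ with $I\subseteq\mathrm{dom}_+h$. It removes $I$ from $B$ and sets its cells to $\bot$.
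- $x:=[t]$ and $[t]:=t'$ require $s(t)\in\mathrm{dom}_+h$. They read and write that cell, respectively.

For compound programs, write $;$ for relational composition and put

$$
\begin{aligned}
\to_{C_1;C_2,ok}&={\to_{C_1,ok}};{\to_{C_2,ok}}, &
\to_{C_1;C_2,er}&={\to_{C_1,er}}\cup({\to_{C_1,ok}};{\to_{C_2,er}}),\\
\to_{C^\star,ok}&=\textstyle\bigcup_{m\ge0}(\to_{C,ok})^m, &
\to_{C^\star,er}&={\to_{C^\star,ok}};{\to_{C,er}}.
\end{aligned}
$$

Choice is union. A run of $\mathtt{local}\ x\ \mathtt{in}\ C$ gives $x$ an arbitrary value, runs $C$, and restores $x$ for either exit condition.

On exact states this is the semantics of [14]. We have extended it to the other states. An operation that does not fault but needs a cell missing from $h$ has no outcome. Separating missing resources from errors in this way follows [15,20].

**Lemma 1.** Let $(s,h,B)\to_{C,\epsilon}(s',h',B')$.

1. $\bigcup B\setminus\mathrm{dom}_+h=\bigcup B'\setminus\mathrm{dom}_+h'$. Thus a run that ends in an exact state passes only through exact states.
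2. The stores agree outside $\mathsf{mod}(C)$. Giving a variable outside $\mathsf{var}(C)$ the same new value in both stores yields another run.
3. $\mathrm{dom}\,h\subseteq\mathrm{dom}\,h'$, and $B,B'$ agree outside $\mathrm{dom}\,h'$. If $C$ contains neither $\mathtt{alloc}$ nor $\mathtt{free}$, then $B=B'$.
4. If $(s',h'\circ f,B')$ is a state, then so is $(s,h\circ f,B)$, and $(s,h\circ f,B)\to_{C,\epsilon}(s',h'\circ f,B')$.

*Proof.* Only allocation and deallocation change $B$ or $\mathrm{dom}_+h$. They add or remove the same interval in $\bigcup B$ and $\mathrm{dom}_+h$, and this interval lies in $\mathrm{dom}\,h'$. No step shrinks $\mathrm{dom}\,h$. Claims 1–3 follow by induction on the run.

For Claim 4, first consider an atomic step. By Claim 3, $f$ is disjoint from $h$, and $B,B'$ agree on $\mathrm{dom}\,f$. Hence $(h\circ f,B)$ is a memory. The step involves only $s$, $B$ and cells of $\mathrm{dom}\,h'$, so it can be repeated with $f$ present. For a longer run, apply this argument to its steps from last to first. ∎

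**Definition 5 (Validity).** We write $\models[P]\,C\,[\epsilon:Q]$ if every state $\sigma'\models Q$ has a state $\sigma\models P$ with $\sigma\to_{C,\epsilon}\sigma'$. We write $\models^+[P]\,C\,[\epsilon:Q]$ if this holds for every exact $\sigma'\models Q$.

By Lemma 1(1), $\models^+$ is validity in the exact-state semantics of [14]. We prove soundness and relative completeness for both notions.

### 2.3 Proof Rules

Allocation and deallocation change $b$ and $e$ on an interval. The following replacement recovers their old values. It plays the role of the replacements in [14], but makes its case distinction inside the formula.

Let $\pi$ be finite and pure, and let $t_1,\dots,t_4$ be plain terms. Rename the bound variables of $\pi$ away from these terms. The assertion $\mathsf{rep}_{[t_1,t_2)}^{t_3,t_4}(\pi)$ is obtained by treating each comparison of $\pi$ as follows. Replace each occurrence of a term $b(r)$ by a fresh variable $w$, conjoin

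$$
(t_1\le r*r<t_2*w\approx t_3)\ \vee\ \big((r<t_1\vee t_2\le r)*w\approx b(r)\big),
$$

and quantify $w$ existentially. Treat $e(r)$ in the same way, using $t_4$.

**Lemma 2.** Let $I=[s(t_1),s(t_2))$. Suppose that $B,B'$ agree outside $I$, and that $b_B=s(t_3)$ and $e_B=s(t_4)$ throughout $I$. Then

$$(s,\emptyset,B')\models\mathsf{rep}_{[t_1,t_2)}^{t_3,t_4}(\pi)\iff(s,\emptyset,B)\models\pi .$$

*Proof.* Under $B'$, each added conjunct forces $w$ to be the value of the replaced term under $B$. This proves the claim for comparisons. The rest is induction on $\pi$. ∎

An assertion $F$ is *self-contained* if $b$ and $e$ occur in it only inside subformulas $t\mapsto t'*\pi$ or $\mathsf{arr}(t,t')*\pi$. Here $t,t'$ are plain, and $\pi$ is a $*$-conjunction of comparisons in which $b,e$ are applied only to $t$. Such an assertion inspects only the blocks of its own cells.

**Definition 6 (Proof rules).** The judgment $\vdash[P]\,C\,[\epsilon:Q]$ is generated by Figures 1 and 2. Throughout, $\theta$ is $[x:=x']$ with $x'$ fresh.

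| Rule | Premises and conditions | Conclusion |
|---|---|---|
| Empty | | $[P]\,C\,[\epsilon:\mathsf{false}]$ |
| Skip | | $[P]\,\mathtt{skip}\,[ok:P]$ |
| Assume | | $[P]\,\mathtt{assume}(\pi)\,[ok:P*\pi]$ |
| Assign | | $[P]\,x:=t\,[ok:\exists x'.P\theta*x\approx t\theta]$ |
| Havoc | | $[P]\,x:=\mathtt*\,[ok:\exists x'.P\theta]$ |
| Fault | $C$ atomic | $[P]\,C\,[er:P*E_C]$ |
| Seq1 | $[P]\,C_1\,[er:Q]$ | $[P]\,C_1;C_2\,[er:Q]$ |
| Seq2 | $[P]\,C_1\,[ok:R]$ and $[R]\,C_2\,[\epsilon:Q]$ | $[P]\,C_1;C_2\,[\epsilon:Q]$ |
| Choice | $[P]\,C_j\,[\epsilon:Q]$ for one $j\in\{1,2\}$ | $[P]\,C_1+C_2\,[\epsilon:Q]$ |
| Variant | $[P]\,C\,[ok:P[k:=k+1]]$, $k\notin\mathsf{var}(C)$ | $[P[k:=0]]\,C^\star\,[ok:\exists k.P]$ |
| LoopEr | $[P]\,C^\star;C\,[er:Q]$ | $[P]\,C^\star\,[er:Q]$ |
| Local | $[P]\,C\,[\epsilon:Q]$, $x\notin\mathsf{fv}(P)$ | $[P]\,\mathtt{local}\ x\ \mathtt{in}\ C\,[\epsilon:\exists x.Q]$ |
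| Cons | $P'\models P$, $[P']\,C\,[\epsilon:Q']$, $Q\models Q'$ | $[P]\,C\,[\epsilon:Q]$ |
| Disj | $[P_j]\,C\,[\epsilon:Q_j]$ for $j=1,2$ | $[P_1\vee P_2]\,C\,[\epsilon:Q_1\vee Q_2]$ |
| Exist | $[P]\,C\,[\epsilon:Q]$, $\vec y\cap\mathsf{var}(C)=\emptyset$ | $[\exists\vec y.P]\,C\,[\epsilon:\exists\vec y.Q]$ |
| Frame | $[P]\,C\,[\epsilon:Q]$, $\mathsf{fv}(F)\cap\mathsf{mod}(C)=\emptyset$ | $[P*F]\,C\,[\epsilon:Q*F]$ |

**Figure 1.** General rules. In Frame, $F$ must be self-contained if $C$ contains $\mathtt{alloc}$ or $\mathtt{free}$.

$$
\begin{array}{ll}
\text{Alloc} & \big[\pi*\circledast_{y\le i<z}(\alpha\vee(\beta*i\not\mapsto))\big]\ \ x:=\mathtt{alloc}(t)\\
&\quad\big[ok:\exists x'.\big(\mathsf{rep}^{0,0}_{[y,z)}(\pi)*y+t\approx z*\circledast_{y\le i<z}(\alpha\vee\beta)\big)\theta\\
&\qquad\qquad{}*x\approx y*\mathsf{arr}(y,z)*b(y)\approx y*e(y)\approx z\big]\\[6pt]
\text{Free} & \big[\pi*b(t)\approx t*e(t)\approx z*\circledast_{t\le i<z}\exists v.(\alpha*i\mapsto v)\big]\ \ \mathtt{free}(t)\\
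&\quad\big[ok:\mathsf{rep}^{t,z}_{[t,z)}(\pi)*\overline{\mathsf{arr}}(t,z)*\circledast_{t\le i<z}\exists v.\alpha\big]\\[6pt]
\text{Load} & [\pi*t\mapsto z]\ \ x:=[t]\ \ [ok:\exists x'.(\pi*t\mapsto z)\theta*x\approx z]\\[6pt]
\text{Store} & [\pi*t\mapsto z]\ \ [t]:=t'\ \ [ok:\pi*t\mapsto t']
\end{array}
$$

**Figure 2.** Heap axioms. Here $\pi$ is finite and pure, and $\alpha,\beta$ are finite and arithmetic. The variables $y,z,i,v$ are distinct and do not occur in the command.

In Alloc, $\alpha$ and $\beta$ describe which cells of the new block were absent and which were deallocated. In Free, $\alpha$ describes the contents that are destroyed. Variant is the backwards variant rule of [7,19].

For exact validity we add one rule, which can only end a derivation:

$$
\frac{P'\models P\qquad\vdash[P']\,C\,[\epsilon:Q']\qquad Q\models^+Q'}{\vdash^+[P]\,C\,[\epsilon:Q]}\ \text{Cons}^+ .
$$

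This separation is what allows errors to be framed. For example, $[\mathsf{emp}]\,\mathtt{free}(x)\,[er:\mathsf{emp}]$ is valid on exact states but does not survive framing, as essentially observed in [14]. It is derivable with $\vdash^+$ only. The version with $b(x)\approx0$ on both sides is derivable with $\vdash$ and can be framed.

**Remark 1.** Two rules of [14] are unsound as printed, so we do not rely on its theorems.

- Let $\psi$ be canonical, contain $\mathsf{arr}(y,y+1)$, and have an exact model. LoadArr derives $[\psi]\,x:=[y]\,[ok:\exists x'.\psi\theta]$. This postcondition leaves $x$ arbitrary, although every final state has $s(x)=h(s(y))$. The same clause occurs in the weakest postcondition of [14].
- FreeArr 3, Disj and Cons derive $[x\mapsto1*b(x)\approx x*e(x)\approx x+1]\,\mathtt{free}(x)\,[ok:x\not\mapsto]$. Frame Ok permits the frame $b(x)\approx0$. It makes the precondition unsatisfiable and leaves the postcondition satisfiable.

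## 3 Weakest Postcondition

**Definition 7 (Weakest postcondition).**

$$\mathrm{WPO}[\![P,C,\epsilon]\!]=\{\sigma'\mid\sigma\to_{C,\epsilon}\sigma'\text{ for some }\sigma\models P\}.$$

By Lemma 1(1), the exact members of this set form the weakest postcondition of [14]. To express the set, we code heaps by numbers, as Tatsuta, Chin and Al Ameen do for Separation Logic [23]. Blocks need an additional idea, since no assertion can exclude further blocks arbitrarily far away. We describe the block set only below a bound, and use runs that stay below that bound.

### 3.1 Windows

By Matiyasevich's theorem [16], every r.e. relation $R$ on $\mathbb N$ is defined by a formula $\exists\vec y.\,t\approx t'$ with plain terms $t,t'$. We write $\ulcorner R\urcorner$ for a finite arithmetic assertion defining $R$.

Some relations below are r.e. uniformly in a program or a finite assertion. For them, we use one fixed formula with two arguments. The first is a binary numeral coding the text of the parameter. The second codes the tuple of variables, through one equation for each use of Cantor's pairing function. Thus $\ulcorner R\urcorner$ can be written in polynomial time from the parameter.

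**Definition 8 (Windows).** A *window* is a triple $\mu=(n_\mu,h_\mu,B_\mu)$, where $n_\mu\ge1$ and $(h_\mu,B_\mu)$ is a memory with $\mathrm{dom}\,h_\mu\cup\bigcup B_\mu\subseteq[1,n_\mu)$. A state $(s,h,B)$ *matches* $\mu$ if $h=h_\mu$ and $B$ agrees with $B_\mu$ on $[0,n_\mu)$.

We identify windows with natural numbers through a computable bijection, and do the same for heaps. Define

$$
\begin{aligned}
H(g)={}&\exists n.\ \ulcorner\mathrm{dom}\,g\subseteq[1,n)\urcorner*\circledast_{1\le i<n}\Big(\ulcorner i\notin\mathrm{dom}\,g\urcorner\\
&\qquad\vee(\ulcorner g(i)=\bot\urcorner*i\not\mapsto)\vee\exists v.(\ulcorner g(i)=v\urcorner*i\mapsto v)\Big),\\
K(c)={}&\exists n.\ \ulcorner n=n_c\urcorner*\circledast_{0\le i<n}\exists p,q.\big(\ulcorner p=b_{B_c}(i)\wedge q=e_{B_c}(i)\urcorner*b(i)\approx p*e(i)\approx q\big).
\end{aligned}
$$

The assertion $H(g)$ says that the heap is $g$, and it contains neither $b$ nor $e$. The pure assertion $K(c)$ says that the block set agrees with $B_c$ on $[0,n_c)$.

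Fix an auxiliary variable $c$. For arithmetic $G$, write $(s,\mu)\models G$ if $G$ is true in the store $s[c\mapsto\mu]$. With $g$ fresh, put

$$\langle G\rangle=\exists c,g.\ G*\ulcorner g=h_c\urcorner*H(g)*K(c).$$

Then

$$(s,h,B)\models\langle G\rangle\iff(s,h,B)\text{ matches some }\mu\text{ with }(s,\mu)\models G.\tag{1}$$

**Lemma 3 (Normal form).** For every assertion $P$ without $c$, there is an arithmetic assertion $G_P$ such that:

1. $\langle G_P\rangle\models P$;
2. if $(s,h,B)\models P$, then $(s,(n,h,B))\models G_P$ for all sufficiently large $n$.

In particular, $P\equiv\langle G_P\rangle$. If $P$ is finite, then $G_P$ is finite and computable in polynomial time.

*Proof.* Let $P$ be finite. Define $\models_n$ like $\models$, except that each atom also requires all its arguments of $b$ and $e$ to have values below $n$. For either relation, satisfaction is witnessed by a finite tree that chooses disjuncts, values of quantified variables and splittings of the heap. Such a tree can be checked effectively. Hence we may define

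$$G_P=\ulcorner(s,h_c,B_c)\models_{n_c}P\urcorner,$$

a relation on $c$ and the values of $\mathsf{fv}(P)$.

A tree for $\models_n$ remains correct when the block set is replaced by one that agrees with it on $[0,n)$. With (1), this gives Claim 1. A tree for $\models$ evaluates $b,e$ at finitely many arguments, so it is a tree for $\models_n$ for all large $n$. This gives Claim 2.

For $P=\bigvee_jP_j$, take $G_P=\bigvee_jG_{P_j}$. ∎

The new constructs do not exceed the expressive power of [14]. They give finite notations for its effective disjunctions.

**Proposition 1.** Fix a finite list $\vec x$ of free variables. The following define the same sets of states: finite assertions, r.e. disjunctions of symbolic heaps, and r.e. disjunctions of finite assertions.

*Proof.* Let $P$ be finite, and enumerate the pairs $(\vec v,\mu)$ satisfying $G_P$. For each, write a symbolic heap that states $\vec x\approx\vec v$, lists the cells of $h_\mu$, and gives the values of $b(l),e(l)$ for $l<n_\mu$. By (1) and Lemma 3, the disjunction of these symbolic heaps is equivalent to $P$.

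Conversely, if $P=\bigvee_jP_j$ is an r.e. disjunction of finite assertions, then $\bigvee_jG_{P_j}$ defines an r.e. relation $R$. Hence $P\equiv\langle\ulcorner R\urcorner\rangle$. ∎

### 3.2 Weakest Postcondition Generating Function wpo

The *addresses* of an atomic command are the term $t$ in $\mathtt{free}(t)$, $x:=[t]$ and $[t]:=t'$, and the arguments of $b,e$ in $\mathtt{assume}(\pi)$. The other atomic commands have none.

**Definition 9 (Bounded runs).** For atomic $C$ and windows with the same bound $n$, write

$$(s,(n,h,B))\Rightarrow_{C,\epsilon}(s',(n,h',B'))$$

if $(s,h,B)\to_{C,\epsilon}(s',h',B')$ and all addresses of $C$ have values below $n$ in $s$. For compound programs, define $\Rightarrow_{C,\epsilon}$ by the clauses of Definition 4.

**Lemma 4.** If $(s,h,B)\to_{C,\epsilon}(s',h',B')$, then $(s,(n,h,B))\Rightarrow_{C,\epsilon}(s',(n,h',B'))$ for all sufficiently large $n$.

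*Proof.* Take $n$ above the finitely many cells, block locations and address values that occur in the run. ∎

Let $\vec x$ list $\mathsf{var}(C)$. Bounded runs neither read nor change other variables. As a relation on windows and values of $\vec x$, the relation $\Rightarrow_{C,\epsilon}$ is r.e. uniformly in $C$.

**Definition 10 (wpo).** For arithmetic $G$ and fresh $c_0,\vec x_0$, put

$$
\begin{aligned}
\mathsf{Run}_{C,\epsilon}&=\ulcorner(\vec x_0,c_0)\Rightarrow_{C,\epsilon}(\vec x,c)\urcorner,\\
\mathsf{post}(G,C,\epsilon)&=\exists c_0,\vec x_0.\ G[c,\vec x:=c_0,\vec x_0]*\mathsf{Run}_{C,\epsilon},\\
\mathsf{wpo}(P,C,\epsilon)&=\langle\mathsf{post}(G_P,C,\epsilon)\rangle .
\end{aligned}
$$

The *principal triple* of $C$ and $\epsilon$ is

$$[\langle c\approx c_0*\vec x\approx\vec x_0\rangle]\ C\ [\epsilon:\langle\mathsf{Run}_{C,\epsilon}\rangle].$$

Thus $\mathsf{post}(G,C,\epsilon)$ defines the image of $G$ under $\Rightarrow_{C,\epsilon}$. If $P$ is finite, so is $\mathsf{wpo}(P,C,\epsilon)$.

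## 4 Soundness and Relative Completeness

We first prove soundness. We then derive the principal triple, prove that $\mathsf{wpo}$ expresses WPO, and combine these facts. The cases for heap commands are in the Appendix.

**Theorem 1 (Soundness).** If $\vdash[P]\,C\,[\epsilon:Q]$, then $\models[P]\,C\,[\epsilon:Q]$. If $\vdash^+[P]\,C\,[\epsilon:Q]$, then $\models^+[P]\,C\,[\epsilon:Q]$.

*Proof.* The second claim follows from the first and the form of Cons$^+$. We prove the first by induction on derivations. The Appendix treats Figure 2. Apart from the following four, the rules of Figure 1 follow directly from Definitions 4 and 5.

*Exist.* Give $\vec y$ its witnessing values in the final state and apply the premise. Then restore $\vec y$ at both ends of the run by Lemma 1(2).

*Local.* Suppose $(s'[x\mapsto v],h',B')\models Q$. The premise gives a run of $C$ to this state from some $(s,h,B)\models P$. The state $(s[x\mapsto s'(x)],h,B)$ also satisfies $P$, and it reaches $(s',h',B')$ under $\mathtt{local}\ x\ \mathtt{in}\ C$.

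*Variant.* Let $S_m$ be the set of states that satisfy $P$ once $k$ is set to $m$. The premise and Lemma 1(2) show that each member of $S_{m+1}$ has a $\to_{C,ok}$-predecessor in $S_m$. So each member of $\bigcup_mS_m$ is reached from $S_0$ by $C^\star$.

*Frame.* Suppose $(s',h'\circ f,B')$ is a state with $(s',h',B')\models Q$ and $(s',f,B')\models F$. The premise gives a run to $(s',h',B')$ from some $(s,h,B)\models P$. By Lemma 1(4), this run can be extended by $f$. It remains to show $(s,f,B)\models F$.

The two stores agree on $\mathsf{fv}(F)$. If $C$ contains neither $\mathtt{alloc}$ nor $\mathtt{free}$, then $B=B'$. Otherwise $F$ is self-contained, so a tree witnessing $(s',f,B')\models F$ evaluates $b,e$ only on $\mathrm{dom}\,f$. There $B$ and $B'$ agree, by Lemma 1(3). ∎

**Lemma 5.** For every finite arithmetic $G$,

$$\vdash[\langle G\rangle]\ C\ [\epsilon:\langle\mathsf{post}(G,C,\epsilon)\rangle].$$

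A derivation with $O(|C|^2)$ steps and only finite assertions can be computed in polynomial time from $G,C,\epsilon$.

*Proof.* We use induction on $C$, for all $G$ and $\epsilon$. Each case ends with Cons.

*Atomic commands, $er$.* Suppose that a state matches a window in which $C$ has a bounded $er$ step. That step changes nothing, and the addresses of $C$ lie below the bound. So $E_C$ is true for the state's own block set. By (1), $\langle\mathsf{post}(G,C,er)\rangle\models\langle G\rangle*E_C$, and Fault applies.

*Atomic commands, $ok$.* For $\mathtt{assume}(\pi)$, use the same argument with $\pi$ in place of $E_C$, and apply Assume. For $\mathtt{error}()$, use Empty. For $\mathtt{skip}$ and the two assignments, the window is unchanged. By (1), their axioms with $P=\langle G\rangle$ give the required postcondition up to equivalence. The four heap commands are treated in the Appendix.

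*Sequence.* Apply the induction hypothesis to $(G,C_1,ok)$ and to $(\mathsf{post}(G,C_1,ok),C_2,\epsilon)$, and use Seq2. For $er$, also apply it to $(G,C_1,er)$, use Seq1, and join the two results by Disj.

*Choice.* Apply the induction hypothesis and Choice to each branch, and then use Disj.

*Loop $C_1^\star$.* Let $k$ be fresh, and put

$$J=\exists c_0,\vec x_0.\ G[c,\vec x:=c_0,\vec x_0]*\ulcorner(\vec x_0,c_0)\,(\Rightarrow_{C_1,ok})^k\,(\vec x,c)\urcorner .$$

The displayed relation is r.e. with $k$ as an argument, so $J$ is finite. Since $k$ occurs in neither $G$ nor $C_1$,

$$J[k:=0]\equiv G,\qquad J[k:=k+1]\equiv\mathsf{post}(J,C_1,ok),\qquad\exists k.J\equiv\mathsf{post}(G,C_1^\star,ok).$$

The induction hypothesis for $(J,C_1,ok)$, Cons, and Variant with $P=\langle J\rangle$ give the $ok$ case. For $er$, combine the $ok$ case with the induction hypothesis for $(\mathsf{post}(G,C_1^\star,ok),C_1,er)$, using Seq2 and LoopEr.

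*Local declaration $\mathtt{local}\ x\ \mathtt{in}\ C_1$.* Let $w$ be fresh and put $G'=G[x:=w]$. Apply the induction hypothesis to $(G',C_1,\epsilon)$. Then use Local, Frame with $x\approx w$, and Exist on $w$. Frame is allowed because the declaration does not modify $x$.

The resulting precondition $\exists w.\langle G'\rangle*x\approx w$ is equivalent to $\langle G\rangle$. The postcondition is

$$\exists w.\ \big(\exists x.\langle\mathsf{post}(G',C_1,\epsilon)\rangle\big)*x\approx w .$$

It describes a bounded run of $C_1$ with arbitrary initial and final inner values of $x$. The outer value of $x$, kept in $w$, is the value at which $G$ holds initially. This is exactly a bounded run of the declaration from $G$.

*Size.* An $ok$ derivation uses one $ok$ derivation for each immediate subprogram and boundedly many further steps. So it has $O(|C|)$ steps. An $er$ derivation uses one $er$ derivation for each immediate subprogram, at most one $ok$ derivation, and boundedly many further steps. So it has $O(|C|^2)$ steps.

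The arithmetic assertion passed to a subprogram consists of one renamed copy of $G$ and a part of size polynomial in $|C|$. The recursion depth is at most $|C|$. Every displayed assertion contains boundedly many such arithmetic assertions and a further part of polynomial size. Hence the construction takes polynomial time. ∎

**Proposition 2.** The principal triple is derivable. For every assertion $P$, one Frame and one Exist turn it into a triple $[P']\,C\,[\epsilon:Q']$ with $P'\equiv P$ and $Q'\equiv\mathsf{wpo}(P,C,\epsilon)$.

*Proof.* For the first claim, apply Lemma 5 to $G=(c\approx c_0*\vec x\approx\vec x_0)$, and then Cons.

For the second, frame with $F=G_P[c,\vec x:=c_0,\vec x_0]$. This assertion may be infinite. It is arithmetic and has no variable of $C$ free, so Frame applies. Then quantify $c_0,\vec x_0$ by Exist. By (1), the precondition is equivalent to $\langle G_P\rangle\equiv P$, and the postcondition is equivalent to $\langle\mathsf{post}(G_P,C,\epsilon)\rangle$. ∎

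**Proposition 3 (Expressiveness).** For every state $\sigma'$,

$$\sigma'\models\mathsf{wpo}(P,C,\epsilon)\iff\sigma'\in\mathrm{WPO}[\![P,C,\epsilon]\!].$$

*Proof.* The forward direction follows from Proposition 2 and Theorem 1.

Conversely, let $(s,h,B)\models P$ reach $\sigma'=(s',h',B')$. By Lemmas 3 and 4, a sufficiently large $n$ satisfies both

$$(s,(n,h,B))\models G_P\qquad\text{and}\qquad(s,(n,h,B))\Rightarrow_{C,\epsilon}(s',(n,h',B')).$$

Since $\sigma'$ matches $(n,h',B')$, the claim follows from (1). ∎

**Theorem 2 (Relative Completeness).** From $C$ and $\epsilon$, one can compute in polynomial time a derivation $\mathcal D$ of the principal triple with $O(|C|^2)$ steps and only finite assertions. For all assertions $P,Q$, finite or infinite, the following hold.

1. If $\models[P]\,C\,[\epsilon:Q]$, then $\mathcal D$ followed by Frame, Exist and Cons derives $\vdash[P]\,C\,[\epsilon:Q]$.
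2. If $\models^+[P]\,C\,[\epsilon:Q]$, then $\mathcal D$ followed by Frame, Exist and Cons$^+$ derives $\vdash^+[P]\,C\,[\epsilon:Q]$.

If $P$ and $Q$ are finite, the whole derivation contains only finite assertions and is computable in polynomial time from the triple.

*Proof.* Take $\mathcal D$ and $[P']\,C\,[\epsilon:Q']$ from Proposition 2. We have $P'\models P$. By Proposition 3, the hypothesis of Claim 1 says $Q\models Q'$, and that of Claim 2 says $Q\models^+Q'$. So the last rule applies. The bounds follow from Lemmas 3 and 5. ∎

The time bounds concern writing the derivation. Its entailments are checked by the oracle. An oracle for $\models$ alone suffices, because $N=\langle\ulcorner(h_c,B_c)\text{ is not exact}\urcorner\rangle$ defines the non-exact states by (1). Thus $Q\models^+Q'$ holds exactly when $Q\models Q'\vee N$.

## 5 Minimality of the Assertion Language

We use the fact that programs can simulate counter machines. Increment is an assignment, and decrement is $\mathtt{local}\ y\ \mathtt{in}\ (y:=\mathtt*;\mathtt{assume}(y+1\approx x);x:=y)$. Tests and while loops are built from $\mathtt{assume}$, $+$ and $\star$. Hence every partial computable function is computed by a program that does not touch the memory and whose scratch variables are local [17].

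A standard argument from recursion theory shows that some extension of $\mathsf{SH}$ is unavoidable. Call a system *effective over $\mathsf{SH}$* if its candidate derivations form an r.e. set of finite objects, each of which is correct exactly when finitely many listed entailments between $\mathsf{SH}$ assertions hold. Both $\models$ and $\models^+$ may be used.

**Proposition 4.** No system that is effective over $\mathsf{SH}$ proves exactly the $\models^+$-valid triples with assertions in $\mathsf{SH}$.

*Proof.* Satisfaction of an $\mathsf{SH}$ assertion in a given state is decidable. After choosing a disjunct and a partition of the heap among its atoms, it is a sentence of Presburger arithmetic, which is decidable [8]. So entailment is $\Pi^0_1$, and provability is $\Sigma^0_2$.

Let $C_j$ simulate the $j$th machine on input $x$, changing only local variables. Then $\models^+[\mathsf{emp}]\,C_j\,[ok:\mathsf{emp}]$ holds exactly when that machine halts on all inputs. This problem is $\Pi^0_2$-complete [22], so it is not $\Sigma^0_2$. ∎

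We now determine how large the extension must be.

**Definition 11.** A *finitary language* is a class $\mathcal L$ of formulas that contains $\mathsf{SH}$ and is closed under $\exists$, both with their usual meanings. Each formula denotes a set of states and depends on the store only through its finitely many free variables.

A proof system for $\mathcal L$ is *compositional* if, whenever it proves $[P]\,C_1;C_2\,[ok:Q]$, there is $R\in\mathcal L$ with

$$\models^+[P]\,C_1\,[ok:R]\qquad\text{and}\qquad\models^+[R]\,C_2\,[ok:Q].$$

**Lemma 6.** The system $\vdash^+$ on finite assertions is compositional.

*Proof.* By induction on a $\vdash$-derivation of $[P]\,C_1;C_2\,[ok:Q]$, we find $R$ for which both halves are derivable. Seq2 supplies $R$, and Empty allows $R=\mathsf{false}$. Cons keeps $R$. Disj, Exist and Frame give $R_1\vee R_2$, $\exists\vec y.R$ and $R*F$, respectively. Their side conditions for $C_1;C_2$ imply those for $C_1$ and $C_2$. No other rule has such a conclusion. Now apply Theorem 1 and the premises of the final Cons$^+$. ∎

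**Theorem 3 (Minimality).** Suppose that a finitary language $\mathcal L$ has a compositional system that proves every $\models^+$-valid triple with assertions in $\mathsf{SH}$. Then every finite assertion is equivalent on exact states to a formula of $\mathcal L$.

If, in addition, satisfaction of each formula of $\mathcal L$ is r.e., then $\mathcal L$ and the finite assertions define the same sets of exact states.

*Proof.* Let $A$ be a finite assertion with free variables $\vec x=x_1,\dots,x_r$. Call $(s(\vec x),h,B)$ the *data* of a state. The set $S$ of data of exact models of $A$ is r.e. If it is empty, use $\mathsf{false}$. Otherwise we construct a valid triple all of whose intermediate assertions define $S$ after projection.

*A slow enumeration.* Let $d_0,d_1,\dots$ be a computable enumeration of $S$. Choose $M\ge1$ such that the heap of $d_0$ has its domain in $[1,M]$. Given $m$, let $j$ be the first component of $m$ under Cantor pairing. Put $S_m=d_j$ if the heap of $d_j$ has its domain in $[1,m+M]$, and put $S_m=d_0$ otherwise.

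Each $j$ occurs for arbitrarily large $m$. So $m\mapsto S_m=(\vec v_m,h_m,B_m)$ is a computable map onto $S$, with $\mathrm{dom}\,h_m\subseteq[1,m+M]$.

*The programs.* Let $k$ be a variable outside $\vec x$. The program $C_1$ computes $S_m$ from the value $m$ of $k$, using local variables. It then does the following.

1. For each $l\in\mathrm{dom}_-h_m$, it runs $y:=\mathtt{alloc}(1);\mathtt{assume}(y\approx l);\mathtt{free}(y)$, with $y$ local.
2. For each $[p,q)\in B_m$, it allocates $q-p$ cells, assumes that the returned address is $p$, and stores the values prescribed by $h_m$.
3. It assigns $\vec v_m$ to $\vec x$.

From $(s,\emptyset,\emptyset)$ with $s(k)=m$, this program has exactly one $ok$ outcome, namely $(s[\vec x\mapsto\vec v_m],h_m,B_m)$. Let $C_2$ be

$$\Big(\mathtt{local}\ y\ \mathtt{in}\ \big((y:=\mathtt*;\mathtt{free}(y))^\star;\ y:=\mathtt{alloc}(k+M);\ \mathtt{free}(y)\big)\Big);\ x_1:=\mathtt*;\dots;x_r:=\mathtt* .$$

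After $C_1$, this program can free all blocks, allocate $[1,m+M+1)$, free that block, and restore $\vec x$. The new block covers $\mathrm{dom}\,h_m$. Therefore

$$\models^+[\mathsf{emp}]\ C_1;C_2\ [ok:\overline{\mathsf{arr}}(1,k+M+1)].\tag{2}$$

*The intermediate assertion.* Both assertions of (2) are in $\mathsf{SH}$, so the system proves (2). Let $R\in\mathcal L$ be given by compositionality.

Every exact model of $R$ is reached by $C_1$ from a model of $\mathsf{emp}$. That initial state is exact by Lemma 1(1), so its memory is $(\emptyset,\emptyset)$. Hence every exact model of $R$ with $k=m$ has data $S_m$.

For each $m$, the postcondition of (2) has an exact model with $k=m$. It is reached by $C_2$ from an exact model of $R$. Since $C_2$ does not modify $k$, that model has $k=m$, and so it has data $S_m$.

Thus the data of the exact models of $R$ are precisely $S$. Quantifying existentially over $\mathsf{fv}(R)\setminus\vec x$ gives a formula of $\mathcal L$ that is equivalent to $A$ on exact states.

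*The converse inclusion.* Let $S$ be the r.e. set of data of the exact models of a formula of $\mathcal L$. An exact state that matches a window with exact memory has that very memory, since all its blocks lie below the bound. By (1), the finite assertion $\langle\ulcorner(\vec x,h_c,B_c)\in S\urcorner\rangle$ defines $S$ on exact states. ∎

**Corollary 1.** If either multiplication or $\circledast$ is removed from the finite assertions, no compositional system for the remaining language proves all $\models^+$-valid triples with assertions in $\mathsf{SH}$.

*Proof.* By Theorem 3, it suffices in each case to give a finite assertion that is no longer expressible on exact states.

On the memory $(\emptyset,\emptyset)$, an assertion without multiplication is a Presburger formula. Subsets of $\mathbb N$ defined by such formulas are eventually periodic [8]. So $\exists y.\,x\approx y\cdot y$ is not expressible.

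An assertion without $\circledast$ is equivalent to a finite disjunction of existentially quantified $*$-conjunctions of atoms. Suppose that such a disjunction expresses $\circledast_{1\le i<x}\,i\mapsto0$, and that each disjunct has at most $m$ points-to atoms. Take $x=m+2$ and a single block of $m+1$ zeros starting at $1$. In a satisfied disjunct, some cell is covered by an $\mathsf{arr}$ atom. Changing that cell to $1$ preserves the disjunct but falsifies the iterated conjunction. ∎

The least language also has a more familiar presentation.

**Corollary 2.** Extend $\mathsf{SH}$ by predicates defined as least solutions of finite systems of symbolic-heap clauses. This language, which has only linear arithmetic, defines the same sets of states as the finite assertions.

*Proof.* A formula with inductive predicates is the r.e. disjunction of its finite unfoldings, so Proposition 1 applies. Conversely, multiplication is defined by

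$$\mathsf{mul}(x,y,z)\Leftarrow(y\approx0*z\approx0)\vee\exists y',z'.\ y\approx y'+1*z\approx z'+x*\mathsf{mul}(x,y',z').$$

If $P$ is already translated and has free variables $i,\vec w$, then $\circledast_{p\le i<q}P$ is defined by

$$\mathsf{It}(p,q,\vec w)\Leftarrow q\le p\vee\big(p<q*P[i:=p]*\mathsf{It}(p+1,q,\vec w)\big).$$

Products inside terms are named by existential variables. Distributivity puts the resulting formulas into clause form. ∎

## 6 Related Work

### 6.1 Separation Logic with array predicates

Entailment for symbolic heaps with arrays is studied in [5,12], and the block terms come from Holík et al. [11]. The iterated separating conjunction is due to Reynolds [21]. Exact Separation Logic [15] uses it with under-approximate specifications and distinguishes missing resources from errors. That work proves soundness for a memory without blocks. Tatsuta, Chin and Al Ameen [23] prove completeness and expressiveness for over-approximate Separation Logic with full first-order arithmetic. We borrow their idea of coding heaps, but our assertions have no negation, separating implication or unbounded universal quantifier.

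### 6.2 Relative completeness of under-approximation logic

The closest work is that of Lee and Nakazawa [13,14], which follows the infinitary approach of de Vries and Koutavas [7]. Theorem 2 covers all programs and specifications of [14] and uses no infinitary rule. The completeness results of O'Hearn [19] and Baldan et al. [3] use semantic predicates. Ascari et al. [2] treat a different, backward notion of triple. Mizzle [18] is a concurrent incorrectness separation logic embedded in Rocq. Its completeness theorem gives a derivation for each incorrect execution, whereas a triple here can assert the reachability of infinitely many states.

The principal triple adapts Gorelick's most general formulas [9]. Apt, Bergstra and Meertens [1] showed for Hoare Logic that r.e. intermediate assertions suffice while recursive ones do not. Theorems 2 and 3 give a sharp counterpart for ISL with arrays: all r.e. sets of exact states are needed. For Hoare Logic over arbitrary structures, by contrast, expressiveness is not necessary for completeness [4].

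## 7 Conclusions and Future Work

ISL with arrays and pointer arithmetic has a sound and relatively complete finitary system once multiplication and the iterated separating conjunction are available. Valid finite triples have derivations of polynomial size. On exact states, no less expressive finitary extension of $\mathsf{SH}$ has a complete compositional system.

The derivations in the completeness proof use arithmetic coding, and the entailment problem left to the oracle is undecidable. They therefore do not give a proof search procedure. A next step is to find useful classes of loops whose variants lie in a decidable fragment. Another is to extend principal triples to recursive procedures.

## Appendix: Proofs of Theorem 1 and Lemma 5 for Heap Commands

For each heap command, we first prove that its axiom is valid and then prove the $ok$ case of Lemma 5.

The four cases of Lemma 5 share one derivation. Take fresh $g,y,z,i,v$, and put

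$$\pi=G*K(c)*\ulcorner\rho\urcorner,$$

where $\rho$ is a decidable relation specified below. Let $[P_0]\,C\,[ok:Q_0]$ be the resulting instance of the axiom. Frame with $H(g)$, followed by Exist, gives

$$[\exists c,g,y,z.\,P_0*H(g)]\ C\ [ok:\exists c,g,y,z.\,Q_0*H(g)].$$

Frame is allowed because $H(g)$ contains neither $b$ nor $e$ and has only $g$ free. To finish by Cons, we check two facts.

**(A)** Every model of $P_0*H(g)$ has heap $h_c$. Since $\pi$ contains $G*K(c)$, the precondition then entails $\langle G\rangle$ by (1).

**(B)** Every model of $\langle\mathsf{post}(G,C,ok)\rangle$ satisfies the postcondition. By (1), such a model $\sigma'=(s',h',B')$ comes with windows $\mu=(n,h,D)$ and $\mu'=(n,h',D')$ such that

$$(s,\mu)\models G,\qquad(s,\mu)\Rightarrow_{C,ok}(s',\mu'),\qquad B'\text{ agrees with }D'\text{ on }[0,n).$$

We always choose $\mu$ as the witness for $c$.

### A.1 The case $x:=\mathtt{alloc}(t)$

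*Validity.* Let $(s',h',B')$ satisfy the postcondition. Let $s$ be $s'$ with $x$ set to the witness for $x'$, and put $I=[s(y),s(z))$. Then $I\in B'$, the length of $I$ is $s(t)$, and $s'(x)=s(y)$. Moreover, $\mathrm{dom}\,h'=\mathrm{dom}_+h'=I$.

Put $B=B'\setminus\{I\}$. Let $h$ map to $\bot$ those $l\in I$ for which $\alpha$ is false in $s[i\mapsto l]$, and let it be undefined elsewhere. At those locations $\beta$ is true. The pair $(h,B)$ is a memory because $I\cap\bigcup B=\emptyset$.

The heap $h$ satisfies the iterated conjunction of the precondition, and $(s,\emptyset,B)\models\pi$ by Lemma 2. So $(s,h,B)$ satisfies the precondition. Allocating $I$ with the contents $h'$ leads to $(s',h',B')$.

*Derivation.* Let $\rho$ be $g=h_c\setminus[y,z)$. Put $\alpha=\ulcorner i\notin\mathrm{dom}\,h_c\urcorner$ and $\beta=\ulcorner h_c(i)=\bot\urcorner$.

For (A), the iterated conjunction forces its part of the heap to be $h_c$ restricted to $[y,z)$, and $H(g)$ supplies the rest.

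For (B), let $I=[p,q)$ be the allocated block, so $D'=D\cup\{I\}$ and $q=p+s(t)$. Choose $y=p$, $z=q$, $g=h\setminus I$ and $x'=s(x)$. Since $p<n$ and $B'$ agrees with $D'$ at $p$, we have $I\in B'$.

The block set $B=B'\setminus\{I\}$ agrees with $D$ on $[0,n)$. So $\pi$ holds under $B$ with the old value of $x$. By Lemma 2, $\mathsf{rep}^{0,0}_{[y,z)}(\pi)\theta$ holds under $B'$.

As $I\cap\bigcup D=\emptyset$, every cell of $I$ is absent or deallocated in $h$. Thus $\alpha\vee\beta$ holds throughout $I$. Finally, $s'(x)=p$, and $h'$ is the disjoint union of $g$ and an array on $I$. Hence $\sigma'$ satisfies $Q_0*H(g)$ with these witnesses. ∎

### A.2 The case $\mathtt{free}(t)$

*Validity.* Let $(s,h',B')$ satisfy the postcondition, and put $I=[s(t),s(z))$. This interval is nonempty, and $\mathrm{dom}\,h'=\mathrm{dom}_-h'=I$. So it is disjoint from $\bigcup B'$, and $B=B'\cup\{I\}$ is a block set.

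For each $l\in I$, let $h(l)$ be a witness for $\exists v.\alpha$ at $i=l$. Then $(s,h,B)$ is a state. It satisfies the precondition, where Lemma 2 gives $\pi$. Freeing $I$ leads to $(s,h',B')$.

*Derivation.* Let $\rho$ be $g=h_c\setminus[t,z)$, and put $\alpha=\ulcorner h_c(i)=v\urcorner$. Fact (A) holds as in A.1.

For (B), we have $s'=s$. Let $I=[s(t),q)$ be the freed block, and choose $z=q$ and $g=h\setminus I$. Since $I\subseteq\mathrm{dom}_-h'$, it is disjoint from $\bigcup B'$. So $B=B'\cup\{I\}$ is a block set, and it agrees with $D=D'\cup\{I\}$ on $[0,n)$.

Thus $\pi$ holds under $B$, and Lemma 2 gives $\mathsf{rep}^{t,z}_{[t,z)}(\pi)$ under $B'$. Since $I\subseteq\mathrm{dom}_+h$, the assertion $\exists v.\alpha$ holds throughout $I$. Finally, $h'$ is the disjoint union of $g$ and the deallocated interval $I$. Hence $\sigma'$ satisfies $Q_0*H(g)$ with these witnesses. ∎

### A.3 The case $x:=[t]$

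*Validity.* In a model of the postcondition, set $x$ to the witness for $x'$. The resulting state satisfies $\pi*t\mapsto z$. The command sets $x$ to the value of $z$, which gives back the original model.

*Derivation.* Let $\rho$ say that $h_c(t)=z$ and $g=h_c\setminus\{t\}$. Then $t\mapsto z*H(g)$ describes $h_c$, which proves (A).

For (B), we have $\mu'=\mu$, so $K(c)$ holds under $B'$. Put $p=s(t)$, and choose $z=h(p)$, $g=h\setminus\{p\}$ and $x'=s(x)$. Then $(\pi*t\mapsto z)\theta$ holds on the cell $p$, and $H(g)$ holds on the rest of the heap. Also $x\approx z$ holds because $s'(x)=h(p)$. ∎

### A.4 The case $[t]:=t'$

*Validity.* In a model $(s,h',B)$ of the postcondition, replace the contents of its only cell by $s(z)$. This gives a model of the precondition, from which the command leads to $(s,h',B)$.

*Derivation.* Use the relation $\rho$ of A.3, so that (A) is unchanged. For (B), we have $s'=s$ and $D'=D$. Put $p=s(t)$, and choose $z=h(p)$ and $g=h\setminus\{p\}$. Then $\pi$ holds under $B'$, and $h'=\{p\mapsto s(t')\}\circ g$. Hence $\sigma'$ satisfies $\pi*t\mapsto t'*H(g)$ with these witnesses. ∎
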